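# Routing Exchangeable LLMs Without Retraining: A Quadratic Reference Panel Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-LLM router is easy to maintain if each LLM is scored once, in isolation, and a new deployment only resets one price per model. Existing guarantees for such routers need nearby queries to have nearly equal outcomes. We show that this smoothness assumption can be replaced by exchangeability of the LLMs, which holds for any catalog presented in random order. Suppose that queries are i.i.d. and that each LLM's cost varies by a factor of at most $\Gamma$. Given any retraining procedure that returns a finite list of policies, we score each new LLM using only its own data and a fixed panel of $N$ earlier LLMs. For a pool of $K$ new LLMs and a long query stream, the frozen scores come within $\epsilon$ per query of retraining, simultaneously for all deployments of at most $M$ models and all budgets. The failure probability is $O(\Gamma^2K^2/(\epsilon^2N))$. The number of extra labels per LLM is polynomial in $M$, $\Gamma$ and $1/\epsilon$, and logarithmic in $N$ and the list size, although scoring takes time exponential in $M$. For fixed $\Gamma$ and small fixed $\epsilon$, the rate $K^2/N$ is optimal. With known costs and a known query distribution, a variant needs no extra labels for a guarantee in expectation.

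## 1 Introduction

The set of LLMs behind a serving system changes often. A router trained for one set [3, 4] generally has to be trained again for the next. Wu and Silwal [1] avoid this by estimating each LLM's quality $\hat d_i$ and cost $\hat g_i$ from that LLM's historical labels. They send a query $q$ to the maximizer of $\hat d_i(q)-\gamma_i\hat g_i(q)$, where only the prices $\gamma$ depend on the deployment. They call this property *deployment scalability*.

Their analysis assumes that the outcomes of neighboring queries agree within a factor $1\pm O(\delta)$, so every estimate is nearly correct. In their experiments the router attains 31–43% of the hindsight optimum, which suggests that practice is far from this regime. When estimates are inaccurate, separate scoring faces a real obstacle. The score of one LLM may steer a second LLM toward exactly the queries on which the second is overrated. Joint training can detect this, while separate training cannot see it.

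We ask whether frozen scores can nevertheless match retraining. Our method lets each LLM rehearse in mock deployments with groups from a reference panel, and patches its score when a rehearsal exposes an error. All LLMs stop at the same random round. By exchangeability, a real deployment then looks like one more rehearsal, and few rehearsals can expose a large error.

Our contributions, for i.i.d. queries and bounded costs, are:

1. A **black-box reduction** from any retraining procedure with a finite output list to a frozen router, for exchangeable LLMs (Theorem 1). The label overhead is additive. It does not depend on the embedding dimension or the size of the trained model.
2. An extension to LLMs chosen adaptively from **shifted distributions** of bounded density (Corollary 6).
3. A variant with **no extra labels** and expected loss essentially $2M/\sqrt N$, when costs and the query distribution are known (Theorem 7).
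4. A **lower bound** matching the rate $K^2/N$. We also show that if $N\le K^2$, expected worst-case loss $\epsilon$ requires $2^{\Omega(1/\sqrt\epsilon)}$ labels even against decision stumps (Theorem 8).

### 1.1 Background and Formal Problem Setup

**Routing to unseen LLMs.** The closest formulation is that of Jitkrittum et al. [2], who draw LLMs from a meta-distribution and represent each by its errors on clusters of queries. Their excess-risk bound is the discrepancy between per-cluster and per-query errors, which need not be small. Decision calibration [11–14] gives guarantees without smoothness, but fits the predictions for all actions together. Appendix B discusses these works and the connection to Border's theorem.

**Problem definition.** Queries are i.i.d. from a distribution on $\mathcal X$. On query $q$, LLM $i$ produces a random quality and cost $(d,g)\in[0,1]\times[1,\Gamma]$, with means $d_i(q)$ and $g_i(q)$. Each LLM's cost is measured in its own unit. A *label* is an independent draw of $(q,d,g)$. The *record* of an LLM consists of the LLM itself and a dataset $D_i$, which may contain historical labels and any other information.

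There are $N$ *panel* LLMs and a *pool* of $K$ new ones, where $2\le M\le K\le N$. A *deployment* is a subset $S$ of the pool with $|S|\le M$, together with hard budgets $B_i=b_i|Q|$ for a query stream $Q$. A *policy* is a map $\pi:\mathcal X\to[0,1]^S$ with $\sum_i\pi_i\le1$.

A *retraining procedure* $\mathcal A$ maps the datasets of $S$ to a nonempty list $\mathcal A(S)$ of at most $J$ policies. For example, it may train a network and list one policy for each price vector on a grid. Its random seed is fixed, and it does not depend on the order in which $S$ is listed. Let $\mathcal P_S$ be the convex hull of the policies $(\theta_i\pi_i)_{i\in S}$ with $\pi\in\mathcal A(S)$ and $\theta\in\{0,1\}^S$. The benchmark is

$$\mathrm{opt}(S,b)=\max\Big\{\sum_{i\in S}\mathbb E[\pi_id_i]\;:\;\pi\in\mathcal P_S,\ \ \mathbb E[\pi_ig_i]\le b_i\ \text{ for all } i\Big\}.$$

It may mix the retrained policies and switch LLMs off, with full knowledge of the true means.

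A *frozen router* assigns each new LLM a score $(\hat d_i,\hat g_i):\mathcal X\to[0,1]\times[1,\Gamma]$. One common randomized rule computes this score from the panel and that LLM's own dataset and labels. Each query is either dropped or sent to the maximizer of $\hat d_i(q)-\gamma_i\hat g_i(q)+\xi_i$ over $S$. Prices are chosen before the query arrives, the $\xi_i$ are fresh i.i.d. noise from a fixed law, and ties are broken by index.

Let $C_{alg}$ be the total quality served, and define

$$\mathrm{Reg}(S,b)=\mathrm{opt}(S,b)-\mathbb E[C_{alg}]/|Q|.$$

This expectation is over the online phase only. Thus $\mathrm{Reg}$ is a random variable determined by the offline data.

## 2 Methodology

Fix $\epsilon\in(0,1)$ and set

$$\rho=\frac{\epsilon}{12},\quad \zeta=\frac\rho M,\quad \tau=\frac{\rho}{\ln(M+1)},\quad G=\Big\lceil\frac{\Gamma^2}{\tau\zeta}\Big\rceil,\quad T=\Big\lfloor\frac N{K-1}\Big\rfloor\ge\frac{N}{2K}.$$

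Prices lie on the grid $\{0,1/G,\dots,1\}$. Scores and prices for a set $S$ define the softmax policy

$$w_i^\gamma(q)=\frac{\exp\big((\hat d_i(q)-\gamma_i\hat g_i(q))/\tau\big)}{1+\sum_{l\in S}\exp\big((\hat d_l(q)-\gamma_l\hat g_l(q))/\tau\big)}.$$

This is the rule of Section 1.1 with Gumbel noise and a drop option.

### 2.1 Performance and Cost Estimation Against a Panel

**Tests.** Let $i$ be a scored LLM and let $P$ be a group of $K-1$ other scored LLMs. A *test of $i$ against $P$* is a tuple $\varphi=(S,\pi,\theta,\gamma)$. Here $i\in S\subseteq P\cup\{i\}$, $|S|\le M$, $\pi\in\mathcal A(S)$, $\theta\in\{0,1\}$, and $\gamma$ is a grid price vector. There are at most $W=2JK^{M-1}(G+1)^M$ tests. On a label $(q,d,g)$ of LLM $i$, put

$$a=\theta\pi_i(q)-w_i^\gamma(q),\qquad \mu=\theta\pi_i(q)+w_i^\gamma(q),\qquad r=\big(d-\hat d_i(q)\big)-\gamma_i\big(g-\hat g_i(q)\big).$$

Then $|a|\le\min(1,\mu)$, $\mu\le 2$ and $|r|\le\Gamma$. For $c\in\{1,2,3\}$, define

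$$v_c(\varphi)=\mathbb E[ar]-c\rho\,\mathbb E[\mu].$$

A large value means that the error in $i$'s score is correlated with the disagreement between the two routers. Let $\hat v(\varphi)$ be the average of $ar-2\rho\mu$ over a batch of $i$'s labels.

**Labels.** Let $U=\lceil M\Gamma^2/(2\rho^2)\rceil$ and $\Lambda=\ln(2T^2(U+1)W)$. Every LLM has $U+1$ *audit batches* of size $m=\lceil7M\Gamma^2\Lambda/\rho^2\rceil$. It also has one *pricing batch* of size $\lceil\Gamma^2\Lambda/(2\zeta^2)\rceil$. Given the records, all batches are independent.

**Algorithm 1 (scoring).**

1. Form disjoint panel groups $P_1,\dots,P_T$ of size $K-1$ by index. Draw one $t^*$ uniformly from $\{1,\dots,T\}$, independently of everything else.
2. Every LLM starts with the round-1 score $(\hat d,\hat g)\equiv(0,1)$ and its first audit batch.
3. In round $t$, LLM $i$ is tested against $P_t$, with all LLMs carrying their round-$t$ scores. It finds the test $\varphi$ that maximizes $\hat v$ on its current batch.
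4. If $\hat v(\varphi)>2\zeta$ and an unused audit batch remains, LLM $i$ *patches* its score:
$$(\hat d_i,\hat g_i)\leftarrow\operatorname{clip}\big((\hat d_i,\hat g_i)+\rho\,a\cdot(1,-\gamma_i)\big).$$
Clipping is pointwise to $[0,1]\times[1,\Gamma]$. The LLM then opens its next batch. If it does not patch, it keeps its score and batch.
5. Every new LLM is frozen at its round-$t^*$ score.

The members of $P_t$ obtain their round-$t$ scores by running the same steps against $P_1,\dots,P_{t-1}$. New LLMs never change the panel, so any number of them can be scored in parallel.

### 2.2 Online Routing from Frozen Scores

Let $\hat c_i(\gamma)$ be the average of $w_i^\gamma(q)\,g$ over the pricing batch of LLM $i$. It estimates the expected spend $c_i(\gamma)=\mathbb E[w_i^\gamma g_i]$. As in [1, 5], prices are computed only once.

**Algorithm 2 (routing).**

1. Start from $\gamma=0$. While some $i\in S$ has $\gamma_i<1$ and $\hat c_i(\gamma)>b_i$, raise $\gamma_i$ by $1/G$.
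2. Route each query according to $w^\gamma$. Drop it if the chosen LLM has less than $\Gamma$ budget left.

No budget is ever exceeded. Algorithm 2 uses neither $\mathcal A$ nor any quality label.

## 3 Theoretical Guarantees

**Assumption 1.** The $N+K$ records are exchangeable.

**Theorem 1.** *Suppose Assumption 1 holds and $|Q|\ge4M\Gamma^2/\epsilon^2$. Algorithms 1 and 2 use*

$$O\Big(\frac{M^2\Gamma^4}{\epsilon^4}\Big(\log J+M\log\frac{N\Gamma}{\epsilon}\Big)\Big)$$

*labels per LLM beyond its dataset. There are random variables $e_i\ge0$ with $\mathbb E\,e_i\le72\Gamma^2K/(\epsilon N)$ such that, simultaneously for all deployments,*

$$\mathrm{Reg}(S,b)\le2\epsilon+\sum_{i\in S}e_i.$$

*In particular,*

$$\Pr\Big[\sup_{S,b}\mathrm{Reg}(S,b)>3\epsilon\Big]\le\frac{72\,\Gamma^2K^2}{\epsilon^2N}.$$

The operator may therefore choose the models and budgets after seeing all the scores. For fixed $\Gamma$ and $N/K^2\to\infty$, we can let $\epsilon\to0$ slowly. With high probability, the competitive ratio against retraining is then $1-o(1)$ on every deployment with $\mathrm{opt}(S,b)=\Omega(1)$.

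The proof uses four lemmas, all proved in Appendix A. Define the *exposure* of $i$ to a group $P$ as

$$\beta(i\mid P)=\Big(\max_\varphi v_3(\varphi)-3\zeta\Big)^+,$$

where $\varphi$ ranges over the tests of $i$ against $P$. We write $\beta_t$ when all scores are round-$t$ scores. First, an LLM has bounded total exposure during its rehearsals.

**Lemma 2.** *If a new LLM $i$ runs all $T$ rounds, then $\mathbb E\sum_{t=1}^T\beta_t(i\mid P_t)\le2\Gamma^2/\rho$.*

Exchangeability transfers this bound to LLMs that $i$ has never met. Let $\beta_i=\beta_{t^*}(i\mid \text{pool}\setminus\{i\})$.

**Lemma 3.** *Under Assumption 1, $\mathbb E\,\beta_i\le2\Gamma^2/(\rho T)$.*

Exposures control the loss at every price vector. For a deployment $(S,b)$, let

$$F(\pi,\gamma)=\sum_{i\in S}\mathbb E[\pi_i(d_i-\gamma_ig_i)]+\sum_{i\in S}\gamma_ib_i.$$

**Lemma 4.** *For every deployment and grid vector $\gamma$, $\ \mathrm{opt}(S,b)\le F(w^\gamma,\gamma)+10\rho+\sum_{i\in S}\beta_i$.*

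Finally, the prices of Algorithm 2 turn $F$ into served quality.

**Lemma 5.** *Suppose $|Q|\ge4M\Gamma^2/\epsilon^2$, and the final prices satisfy $|\hat c_i(\gamma)-c_i(\gamma)|\le\zeta$ for all $i\in S$. Then $\mathbb E[C_{alg}]/|Q|\ge F(w^\gamma,\gamma)-2\rho-\epsilon$.*

**Distribution shift.** Because Theorem 1 covers all small subsets of the pool at once, it tolerates selection and drift.

**Corollary 6.** *Let the panel records be i.i.d. from a law $\nu$. Let $M$ new records be drawn one at a time, each from a law of density at most $\kappa$ with respect to $\nu$. These laws may depend on the panel and on earlier draws. Fix $\delta\in(0,1)$ and run the algorithms with $K=M\lceil\kappa\ln(M/\delta)\rceil\le N$ and $|Q|\ge4M\Gamma^2/\epsilon^2$. With probability at least $1-\delta-72\Gamma^2K^2/(\epsilon^2N)$, every deployment of the new LLMs has regret at most $3\epsilon$.*

**No extra labels.** For an average deployment with known costs, auditing is unnecessary.

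**Theorem 7.** *Suppose Assumption 1 holds with $K=M$, and $|Q|\ge4M\Gamma^2/\epsilon^2$. Suppose the query distribution is known and each cost is a function of the query specified in $D_i$. Deploy the whole pool, with budgets $b$ given by an order-independent function of the datasets, and let $\mathcal A$ return one policy that is feasible for $b$. Then a frozen router that uses no labels beyond the datasets, and at most $T$ calls to $\mathcal A$ per LLM, satisfies*

$$\mathbb E\,\mathrm{Reg}(S,b)\le\frac{2M}{\sqrt N}+2\epsilon.$$

## 4 Lower Bounds

The following bounds allow the scoring rule to know the panel LLMs completely. They also allow prices to be reset before every query, with full knowledge of the instance.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $2\le K\le N$, $M=2$ and $\Gamma=1$, and put $p=\min(1,K^2/N)$. Consider frozen routers that see at most $n$ labels per new LLM, including those in its dataset.*

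*(a) There are a query distribution and a procedure $\mathcal A$ with $J=1$ such that every such router, for some i.i.d. law of records, satisfies*

$$\Pr\Big[\sup_{S,b}\mathrm{Reg}(S,b)\ge\tfrac1{64}\Big]\ge c\,p.$$

*(b) Let $k=\lceil\log_2(2n)\rceil$ and let queries be uniform on $\{\pm1\}^{k+1}$. Let $\mathcal A$ list the $2k+2$ stumps that route by the sign of one coordinate. Every such router, for some i.i.d. law of records whose datasets contain only labels, satisfies*

$$\mathbb E\,\sup_{S,b}\mathrm{Reg}(S,b)\ge c\,p/k^2.$$

Part (a) matches Theorem 1 for fixed $\Gamma$ and fixed $\epsilon<1/192$. Its procedure is contrived, and part (b) shows that the same threshold appears for an ordinary benchmark. With $N\le K^2$, expected worst-case regret $\epsilon$ against stumps needs $n=2^{\Omega(1/\sqrt\epsilon)}$. With $N=\lceil K^2/\epsilon^2\rceil$, Theorem 1 gives $O(\epsilon)$ on long streams using $O(\epsilon^{-4}\log(kK/\epsilon))$ labels.

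## 5 Limitations & Conclusion

**Limitations.** Scoring is not training-free, since it runs $\mathcal A$ on mock deployments. Algorithm 1 enumerates a number of tests that is exponential in $M$, which the variant in Theorem 7 avoids. Evaluating the scores of Algorithm 1 on one query may take $O((N+M)U)$ policy evaluations, because patches refer to panel scores. We do not know the optimal dependence on $\epsilon$ or $\Gamma$, and we report no experiments.

**Conclusion.** For exchangeable LLMs, frozen per-model scores and one price per model can match an arbitrary retraining procedure without any smoothness assumption. The resource this takes is a panel of earlier LLMs. In the worst case, its size must be quadratic in the number of new LLMs that have to work together.

## References

[1] F. Wu and S. Silwal. Efficient training-free online routing for high-volume multi-LLM serving. NeurIPS 2025.

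[2] W. Jitkrittum et al. Universal model routing for efficient LLM inference. arXiv:2502.08773.

[3] I. Ong et al. RouteLLM: Learning to route LLMs with preference data. ICLR 2025.

[4] S. Somerstep et al. CARROT: A cost aware rate optimal router. 2025.

[5] N. Devanur and T. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. EC 2009.

[6] K. Border. Implementation of reduced form auctions: A geometric approach. Econometrica, 1991.

[7] Y. Cai, C. Daskalakis and S. M. Weinberg. An algorithmic characterization of multi-dimensional mechanisms. STOC 2012.

[8] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. COLT 2008.

[9] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[10] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.

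[11] S. Zhao, M. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions. NeurIPS 2021.

[12] L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. ICML 2023.

[13] I. Globus-Harris, V. Gupta, M. Kearns and A. Roth. Model ensembling for constrained optimization. arXiv:2405.16752.

[14] R. Colini Baldeschi et al. Multicalibration yields better matchings. arXiv:2511.11413.

[15] R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. COLT 2023.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[17] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[19] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.

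[20] C. Yan et al. Breaking model lock-in: Cost-efficient zero-shot LLM routing via a universal latent space. arXiv:2601.06220.

[21] J. Xu et al. RouteProfile: Graph-based profiling for cold-start LLM routing. arXiv:2605.00180.

## A Theoretical Proofs

### A.1 Discussion of the Assumptions

**Exchangeability.** Assumption 1 holds for i.i.d. records and for any fixed catalog in uniformly random order. The datasets may all label one shared set of historical queries, as in [1]. Only the extra batches must be drawn independently. We assume no similarity between LLMs and no low-rank structure.

**The benchmark.** Consider any online strategy that, before each query, picks a policy from $\mathcal A(S)$ and a set of LLMs to switch off. Its expected time-averaged policy lies in $\mathcal P_S$. If the strategy respects the budgets, this average is feasible. Its expected quality per query is therefore at most $\mathrm{opt}(S,b)$.

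### A.2 Proof of Lemma 2

**Accuracy of the audits.** Fix a score and a test, and let $Z=ar-2\rho\mu$. Then $|Z|\le2\Gamma$ and $|Z|\le\frac32\Gamma\mu$, so $\mathbb EZ^2\le3\Gamma^2\,\mathbb E\mu$. Put $u=\rho\,\mathbb E\mu+\zeta$, so that $\mathbb E\mu\le u/\rho$. For an independent batch, Bernstein's inequality gives

$$\Pr\big[|\hat v-v_2|>u\big]\le2\exp\Big(-\frac{mu^2}{6\Gamma^2u/\rho+8\Gamma u/3}\Big)\le2\exp\Big(-\frac{m\rho\zeta}{7\Gamma^2}\Big)\le2e^{-\Lambda}.$$

Outside this event,

$$v_3(\varphi)-\zeta\le\hat v(\varphi)\le v_1(\varphi)+\zeta.\tag{1}$$

Condition on all records and on the panel's batches. This fixes the round-$t$ scores of $P_t$ for every $t$. When $i$ opens a batch, its score depends only on its earlier batches, and this score stays fixed while the batch is in use. For that score, take a union bound over the tests against all $T$ groups. Then sum over the $U+1$ batches. It follows that (1) holds for every test performed, except with probability

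$$2(U+1)TWe^{-\Lambda}=1/T.$$

**Potential.** Assume (1) holds throughout, and let

$$\Psi=\mathbb E_q\big[(d_i-\hat d_i)^2+(g_i-\hat g_i)^2\big].$$

Initially $\Psi\le1+(\Gamma-1)^2\le\Gamma^2$. Clipping cannot increase $\Psi$, since the true means lie in the box. A patch therefore decreases $\Psi$ by at least

$$2\rho\,\mathbb E[ar]-\rho^2(1+\gamma_i^2)\,\mathbb E[a^2]\ \ge\ 2\rho\,v_1(\varphi)\ \ge\ 2\rho\big(\hat v(\varphi)-\zeta\big)\ \ge\ \rho\,\hat v(\varphi).$$

The last step uses $\hat v(\varphi)>2\zeta$. Each decrease exceeds $2\rho\zeta$, so there are fewer than $U$ patches and the batches never run out. Moreover, the values $\hat v(\varphi)$ of all patches sum to at most $\Gamma^2/\rho$.

By (1), $\beta_t(i\mid P_t)\le(\max_\varphi\hat v(\varphi)-2\zeta)^+$. This is zero in a round without a patch, and at most $\hat v(\varphi)$ in a round with one. Hence $\sum_t\beta_t(i\mid P_t)\le\Gamma^2/\rho$.

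If (1) fails, the sum is still at most $T\Gamma$. Its expectation is thus at most $\Gamma^2/\rho+\Gamma\le2\Gamma^2/\rho$. ∎

### A.3 Proof of Lemma 3

Attach to each record its batches. The augmented records are still exchangeable.

Fix $t$. For any LLM outside $P_1,\dots,P_{t-1}$, the round-$t$ score is one fixed function of its augmented record and those of $P_1,\dots,P_{t-1}$. This is the same function for members of $P_t$ and members of the pool.

Exchange the $K-1$ augmented records of $P_t$ with those of $\text{pool}\setminus\{i\}$. This preserves the joint law, and it turns $\beta_t(i\mid P_t)$ into $\beta_t(i\mid\text{pool}\setminus\{i\})$. The two therefore have the same expectation. Since $t^*$ is uniform and independent, Lemma 2 gives

$$\mathbb E\,\beta_i=\frac1T\sum_{t=1}^T\mathbb E\,\beta_t(i\mid P_t)\le\frac{2\Gamma^2}{\rho T}.\qquad∎$$

### A.4 Proof of Lemma 4

Fix $\pi\in\mathcal A(S)$ and $\theta\in\{0,1\}^S$. For each $i\in S$, the tuple $(S,\pi,\theta_i,\gamma)$ is a test of $i$ against the rest of the pool. Denote its quantities by $a_i,\mu_i,r_i$, and put $s_i=\hat d_i-\gamma_i\hat g_i$. Then

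$$F\big((\theta_i\pi_i)_i,\gamma\big)-F(w^\gamma,\gamma)=\sum_i\mathbb E[a_is_i]+\sum_i\mathbb E[a_ir_i].$$

At each query, softmax maximizes the expected score plus $\tau$ times the entropy, over at most $M+1$ options. So the first sum is at most $\tau\ln(M+1)=\rho$.

By the definition of exposure and $\sum_i\mu_i\le2$, the second sum is at most

$$\sum_i\big(3\rho\,\mathbb E\mu_i+3\zeta+\beta_i\big)\le9\rho+\sum_i\beta_i.$$

Since $F$ is affine in the policy, the resulting bound extends to all of $\mathcal P_S$. Finally, a policy $\pi^*$ attaining $\mathrm{opt}(S,b)$ is feasible, so $\mathrm{opt}(S,b)\le F(\pi^*,\gamma)$. ∎

### A.5 Proof of Lemma 5

**Prices.** Raising $\gamma_i$ by $1/G$ lowers the logit of $i$ by at most $\Gamma/(G\tau)$. It therefore lowers $\hat c_i$ by at most $\Gamma^2/(G\tau)\le\zeta$. Raising any other price cannot lower $\hat c_i$.

At termination, then, $\gamma_i>0$ implies $\hat c_i\ge b_i-\zeta$. Also, $\hat c_i>b_i$ implies $\gamma_i=1$. Together these give

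$$(\hat c_i-b_i)^+-\gamma_i(\hat c_i-b_i)\le\zeta.$$

The map $z\mapsto z^+-\gamma_iz$ is 1-Lipschitz, so the same expression with $c_i$ in place of $\hat c_i$ is at most $2\zeta$. Summing over $i$,

$$\sum_i\mathbb E[w_i^\gamma d_i]-\sum_i(c_i-b_i)^+\ge F(w^\gamma,\gamma)-2\rho.\tag{2}$$

**Hard budgets.** Draw an outcome for every query assigned to $i$, whether or not it is served. Let $Y_i$ be the total cost of these outcomes. If any such query is dropped, the served cost exceeds $B_i-\Gamma$. Since $d\le1\le g$, the quality lost at $i$ is at most $(Y_i-B_i)^++\Gamma$.

The variable $Y_i$ is a sum of $|Q|$ independent terms, so

$$\mathbb E(Y_i-B_i)^+\le|Q|(c_i-b_i)^++\sqrt{\operatorname{Var}Y_i}\le|Q|(c_i-b_i)^++\Gamma\sqrt{|Q|\,\mathbb Ew_i^\gamma}.$$

By Cauchy–Schwarz, $\mathbb E[C_{alg}]/|Q|$ is at least the left side of (2) minus $\Gamma\sqrt{M/|Q|}+\Gamma M/|Q|$. This last quantity is at most $\epsilon$. ∎

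### A.6 Proofs of Theorem 1 and Corollary 6

Let $\chi_i$ indicate that $|\hat c_i(\gamma)-c_i(\gamma)|>\zeta$ for some deployed set $S\ni i$ and some grid vector $\gamma$. Given the records, the pricing batches are independent of the scores. Hoeffding's inequality and a union bound give $\mathbb E\chi_i\le2We^{-\Lambda}\le1/T$.

Set $e_i=\beta_i+\chi_i$. By Lemma 3,

$$\mathbb E\,e_i\le\frac{3\Gamma^2}{\rho T}\le\frac{72\Gamma^2K}{\epsilon N}.$$

If $\chi_i=1$ for some $i\in S$, the claimed bound holds because $\mathrm{Reg}\le1$. Otherwise Lemmas 4 and 5 give

$$\mathrm{Reg}(S,b)\le12\rho+\epsilon+\sum_{i\in S}\beta_i\le2\epsilon+\sum_{i\in S}e_i.$$

Markov's inequality for the sum of $e_i$ over the whole pool gives the probability bound. The label count follows from the batch sizes and $\Lambda=O(\log J+M\log(N\Gamma/\epsilon))$. This proves Theorem 1. ∎

For Corollary 6 we use the rejection-sampling coupling of [17]. For each new record, draw $\lceil\kappa\ln(M/\delta)\rceil$ independent proposals from $\nu$. Accept each with probability equal to the desired density at that proposal divided by $\kappa$, and use the first one accepted. If none is accepted, sample from the desired law directly. This last case has probability at most $\delta/M$.

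The $K$ proposals are i.i.d. from $\nu$ and independent of the panel. With probability at least $1-\delta$ they contain all $M$ new records. Apply Theorem 1 with the proposals as the pool. ∎

### A.7 Proof of Theorem 7

Use $\hat g_i=g_i$ and $\hat c_i=c_i$.

We first check that the prices of Algorithm 2 do not depend on the order of the raises. Let $\gamma'$ be any grid vector at which the loop would stop. If $\gamma\le\gamma'$ and $\gamma_i=\gamma_i'<1$, then $c_i(\gamma)\le c_i(\gamma')\le b_i$, so $\gamma_i$ is not raised. The loop therefore returns the least stopping vector.

Now replace steps 3 and 4 of Algorithm 1 by the following. In round $t$, deploy $P_t\cup\{i\}$ with its round-$t$ scores. Compute its budgets, the policy $\pi$ from $\mathcal A$, and the policy $w$ from Algorithm 2. With $\eta=\sqrt{M/(2T)}$ and $a^t=\pi_i-w_i$, update

$$\hat d_i^{\,t+1}=\operatorname{clip}\big(\hat d_i^{\,t}+\eta\,a^t\big).$$

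As in the analysis of online gradient descent [18], expanding and telescoping $\mathbb E_q(d_i-\hat d_i^{\,t})^2$ gives

$$\sum_{t=1}^T\mathbb E_q\big[a^t(d_i-\hat d_i^{\,t})\big]\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^T\mathbb E_q\big[(a^t)^2\big].$$

Let $a_i=\pi_i-w_i$ in the real deployment. Budgets, policies and prices are all order-independent, so the exchange in the proof of Lemma 3 applies to both sums. It gives

$$\mathbb E\big[a_i(d_i-\hat d_i)\big]\le\frac1{2\eta T}+\frac\eta2\,\mathbb E[a_i^2].$$

Since $\sum_ia_i^2\le2$, the sum over $i$ is at most $M/(2\eta T)+\eta=\sqrt{2M/T}\le2M/\sqrt N$.

Finally, Lemma 5 and the decomposition in Section A.4, now with no cost error, give

$$\mathrm{Reg}(S,b)\le\sum_i\mathbb E_q\big[a_i(d_i-\hat d_i)\big]+3\rho+\epsilon.$$

Taking expectations completes the proof. ∎

### A.8 Proof of Theorem 8

We first construct a random *hard pair* of LLMs for each part, and then plant it in the pool. In a hard pair, costs are 1, the budgets are $b=(1,1)$, and $\mathcal A$ lists a policy that always picks the better LLM. Regret on the pair thus lies in $[0,1]$. For now the panel is independent of the pair, so it acts only as shared randomness.

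**A price-free comparison.** Let $\mathrm{err}$ be the probability that the maximizer is the worse LLM at a uniformly random time step. Such an error loses at least the quality gap, whether the query is served or dropped.

Write $s_i=\hat d_i+\xi_i$. For two queries $q,q'$ with independent noise, let $\Delta_i=s_i(q)-s_i(q')$. Then

$$\text{if some prices make } i \text{ the maximizer at } q \text{ and } l \text{ the maximizer at } q', \text{ then }\Delta_i>\Delta_l.\tag{3}$$

Indeed, $s_i(q)-s_l(q)\ge\gamma_i-\gamma_l\ge s_i(q')-s_l(q')$, and fixed tie-breaking makes one of these inequalities strict.

**Hard pair for (a).** Queries are uniform on $[L]$, where $L=8n+2$. Draw independent uniform keys $z_0,z_1\in\{0,1\}^L$ and let $R=z_0\oplus z_1$. LLM 0 has quality $R$ and LLM 1 has quality $1-R$. The dataset of LLM $i$ is $(i,z_i)$. From both datasets, $\mathcal A$ recovers $R$ and routes perfectly.

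Draw $q,q'$ independently. With probability at least $1-(4n+1)/L=1/2$, they are distinct and neither is labeled for either LLM. Independently of this, distinct queries have $R(q)\ne R(q')$ with probability $1/2$. Condition on both events.

Flipping the two bits at $q,q'$ in either key preserves the conditional law and all observed labels. It reverses which LLM is better at both queries, and it affects only the score of the LLM that holds that key. Mark flipped values with primes, and suppose without loss of generality that $R(q)=1$. If the inequality required by (3) held in all four configurations, we would have

$$\Delta_0>\Delta_1>\Delta_0'>\Delta_1'>\Delta_0,$$

which is impossible. So with probability at least $\frac14\cdot\frac14$, no prices route both queries correctly. Hence $2\,\mathrm{err}\ge1/16$, and the expected regret is at least $1/32$. It follows that the regret is at least $1/64$ with probability at least $1/64$.

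**Hard pair for (b).** Write a query as $(\sigma,\sigma y)$ with $\sigma\in\{\pm1\}$ and $y\in\{\pm1\}^k$. A function $H:\{\pm1\}^k\to[-1,2]$ defines an LLM with quality $\frac12+\sigma H(y)/4$.

Draw $x\in\{\pm1\}^k$ and $R:\{\pm1\}^k\to\{0,1\}$ uniformly and independently. Define

$$R_j(y)=R(y_1,\dots,y_j,x_{j+1},\dots,x_k),\qquad V_j(y)=\begin{cases}R_j(y)&\text{if }y_j=x_j,\\-1&\text{otherwise.}\end{cases}$$

Let $R'$ be $R$ with its value at $x$ flipped, and define $R_j'$ and $V_j'$ in the same way. The pairs $(x,R)$ and $(x,R')$ have the same law. Consider the sequence

$$R_0,V_1,R_1,\dots,V_k,R_k,\ \ R_k',V_k',\dots,R_1',V_1',R_0'.$$

Call its $4k$ steps other than $R_k\to R_k'$ *ordinary*. Obtain $H_0,\dots,H_{4k+1}$ by adding to each term $1/(4k)$ times the number of ordinary steps before it. The hard pair is $(H_t,H_{t+1})$ for a uniformly random ordinary step $t$.

Consider an ordinary step that involves $V_j$ or $V_j'$. On the half $\{y_j=x_j\}$ we have $H_{t+1}-H_t=1/(4k)$. On the other half, the difference has constant sign and magnitude at least $1/(4k)$. So the better LLM is determined by $\sigma$ or by $\sigma y_j$, and a stump is optimal. The quality gap is everywhere at least $1/(16k)$.

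As a function of $y_1,\dots,y_j$, the restriction $R_j$ is uniform and independent of $x$. The pair is determined by $R_j$ and $x_j$, or by $R_j'$ and $x_j$. Given these, $x$ is uniform on $\{y_j=x_j\}$. Thus $q=(1,x)$ and $q'=(-1,-x)$ are uniform on two disjoint quarters of the query space. LLM $t+1$ is better at $q$, and LLM $t$ is better at $q'$. By (3),

$$\Pr[\Delta_{t+1}\le\Delta_t]\le4\,\mathrm{err}_t,\tag{4}$$

where $\mathrm{err}_t$ is the error probability for this pair.

Now score all $4k+2$ LLMs with the same shared randomness. Give LLMs $2k$ and $2k+1$ the same labeled queries, private random bits and noise. Do the same for LLMs $0$ and $4k+1$. Use independent copies otherwise. Every ordinary pair then has the correct joint law.

With probability at least $\frac12(1-n2^{-k})\ge\frac14$, we have $R(x)=1$ and no labeled query of LLM $2k$ has $y=x$. On this event, LLMs $2k$ and $2k+1$ see identical labels, so $\Delta_{2k}=\Delta_{2k+1}$. Also $H_0\equiv1\equiv H_{4k+1}$, so $\Delta_0=\Delta_{4k+1}$. Some ordinary step must therefore have $\Delta_{t+1}\le\Delta_t$.

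By (4), the average of $\mathrm{err}_t$ is at least $1/(64k)$. The expected regret on the hard pair is thus at least $1/(1024k^2)$.

**Planting the pair.** Draw $N$ independent hard pairs. Then draw the panel and the pool i.i.d. uniformly from their $2N$ members.

Let $X$ count the pairs of pool positions that hold the two members of one hard pair. Its indicators are pairwise independent, and $\mathbb EX=K(K-1)/(4N)\ge K^2/(8N)$. By the second moment method,

$$\Pr[X\ge1]\ge\frac{\mathbb EX}{1+\mathbb EX}\ge\frac p{16}.$$

Take the first such pair. The panel misses both of its members with probability $(1-1/N)^N\ge1/4$. These events depend only on the sampled indices. Conditional on them, the selected pair is therefore a hard pair independent of the panel.

Since $\sup_{S,b}\mathrm{Reg}(S,b)\ge0$ always (take $b=0$), the two hard-pair bounds hold after multiplication by $p/64$. They hold on average over the $N$ hard pairs, and hence for some fixed choice of them. That choice defines the required i.i.d. law. ∎

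## B Extended Related Work

**Dynamic LLM pools.** Besides [1, 2], recent systems add LLMs through shared latent spaces [20] or graph-based profiles [21], and evaluate the results empirically. Our panel plays the role of their shared representation. To our knowledge, a finite-sample comparison with arbitrary retraining, and the panel size it requires, have not been established before.

**Calibration.** The patch and its squared-error potential come from the regularity and multicalibration literature [9, 10]. The decomposition in Lemma 4 is the standard argument of decision calibration. Related forms appear in [11, 12], and the closest are in [13, 14]. Those works calibrate against decisions or predictions that are available during training. Calibrating each outcome on its own is known to be insufficient in general [15]. In our setting the competing scores do not exist when an LLM is scored, and Lemma 3 is the step that overcomes this. The random stopping round resembles online-to-batch conversion and correlation rounding [16].

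**Reduced forms.** Border's theorem [6] and its constructive versions [7] show that the interim allocation probabilities of independent bidders can be implemented by randomized priority rules. Theorem 7 can be read as a sample-based analogue, with LLMs as bidders, datasets as types, and hard budgets in every realized deployment. Ailon and Mohri [8] similarly turn pairwise preferences into a ranking by comparing items with random pivots.

**Lower bounds.** Theorem 8(a) uses two-party secret sharing. The chain of restrictions in part (b) is inspired by Razborov's argument on submodular complexity measures [19].
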